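\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rnd}{\operatorname{round}}

\begin{document}

\title{Round Hierarchy and Capacity Bounds for the Half-Duplex MAC with Generalized Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abu Al Haija and Vu proposed to code over the half-duplex multiple access channel with generalized feedback (MAC-GF) in a single frame, in which each user transmits alone once and then all users transmit together. They suggested that coding across frames may be unnecessary. This paper settles that question. Schedules are fixed in advance, either one user or all users transmit at any time, and a $k$-round code may return to each of these modes for up to $k$ time slots. For every $k$, there are two-user discrete memoryless channels on which round $k+1$ multiplies the largest rate of one user by an arbitrarily large factor. There is also a single two-user channel, with $5$-bit and $6$-bit inputs, whose capacity region we determine and on which no finite number of rounds attains it. For the real $m$-user Gaussian channel with independent noises and arbitrary gains, one suitably ordered frame achieves the whole capacity region to within $\frac12\log m$ bits, summed over all users. The constant $\frac12$ is optimal: for suitable gains, a second round adds $\frac12\log m-\frac12\log\log m-O(1)$ bits. With correlated noises, no fixed number of rounds guarantees a bounded gap, even for four users.
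\end{abstract}

\section{Introduction}

\IEEEPARstart{U}{sers} that overhear each other can cooperate to reach a common destination at higher rates. The standard model is the multiple access channel with generalized feedback (MAC-GF). In \cite{WMS}, Willems et al.\ give a full-duplex scheme for it based on block Markov encoding, and in \cite{SEA}, Sendonaris et al.\ apply this scheme to cellular systems. Block Markov schemes approach their rates only as the number of dependent blocks grows, which is costly in delay.

In \cite{AV}, Abu Al Haija and Vu study the half-duplex channel. They use one frame with a time slot for each user and a final slot for joint transmission. They derive inner and outer bounds, which meet for physically degraded two-user Gaussian channels. Their work leaves two questions. The first is whether, as they suggest, the half-duplex constraint allows optimal coding to be confined to one frame. The second is how to code for $m$ users, where their bounds separate because each user's cooperative message must be decoded by all other users.

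There is evidence on both sides of the first question. For two encoders joined by noiseless links, Willems shows in \cite{Wil} that one exchange is optimal. Noorzad et al.\ show in \cite{NEL} that two rounds of conferencing can improve on one when there are at least three users. Round hierarchies are known for computing functions \cite{NW}, where infinitely many messages can be needed \cite{MI}. Those results do not carry over directly to channel coding. There the inputs are given, whereas an encoder chooses its inputs and may correlate them across channel uses.

For Gaussian channels, Tuninetti determines the two-user half-duplex capacity region to within $4.82$ bits in \cite{Tun}, for complex signals and with message-dependent switching allowed. Cardone et al.\ obtain a gap linear in the number of nodes for general half-duplex relay networks in \cite{CTKS}. Chern and \"Ozg\"ur obtain a logarithmic gap for full-duplex diamond networks in \cite{CO}, and Chern et al.\ bound the benefit of feedback in full-duplex networks in \cite{CFO}. Kannan and Viswanath approximate networks of broadcast and multiple access components by polymatroidal flows in \cite{KV}.

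In this paper, we keep the transmission modes of \cite{AV} and measure what is gained by using each of them in $k$ time slots rather than one. All converses hold for arbitrary codes, and for any slot order and durations fixed in advance.

For two-user discrete memoryless channels, the answer to the first question is negative. For every $k$, the ratio between the largest rates of user 1 with $k+1$ and with $k$ rounds is unbounded over such channels (Theorem 1). Moreover, on one fixed small channel, the loss with $k$ rounds is positive for every $k$ and has order $1/k$ up to a logarithmic factor (Theorem 2).

For Gaussian channels with independent noises, we answer the second question up to a total gap of $\frac12\log m$ bits, using one frame (Theorem 3). We then show that the worst-case loss of one frame is $(\frac12-o(1))\log m$, whatever code is used (Theorem 4). For a four-user family with correlated noises, we find the exact pre-log of user 1 for every $k$. It increases strictly with $k$ (Theorem 5).

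Section \ref{sec:model} describes the model. Sections \ref{sec:gain} and \ref{sec:fixed} treat two-user discrete channels. Sections \ref{sec:gauss} and \ref{sec:corr} treat Gaussian channels, and Section \ref{sec:conc} concludes. The main converses are in the appendices.

\section{Channel Model}\label{sec:model}

There are users $1,\dots,m$ and a destination, numbered $0$. The channel is memoryless and has $m+1$ modes. In mode $j\le m$, user $j$ transmits and all other nodes receive. In mode $m+1$, all users transmit and only the destination receives. For two users, the three modes are described by
\[
p(y_1,y_{12}|x_1),\qquad p(y_2,y_{21}|x_2),\qquad p(y_3|x_1,x_2),
\]
where $Y_{jl}$ is received by user $l$ and $Y_1,Y_2,Y_3$ by the destination.

A code of length $n$ has a schedule, fixed in advance, that assigns a mode to each channel use. User $j$ has an independent uniform message $W_j$ of rate $R_j$. Each of its inputs is a function of $W_j$ and of everything it has received. The destination decodes all messages, and rates are achievable if the average error probability tends to zero.

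A \emph{slot} is a maximal run of channel uses in one mode. A \emph{$k$-round code} has at most $k$ slots in each mode, in any order and with any durations. Thus the schemes of \cite{AV} are one-round codes, and a block Markov code over $k$ of their frames is a $k$-round code.

Let ${\cal C}_k$ be the closure of the set of rates achievable with $k$-round codes, and let ${\cal C}_\infty$ be the capacity region with no limit on the number of slots. Define
\[
C_k=\max\{R_1:(R_1,0,\dots,0)\in{\cal C}_k\},\qquad 1\le k\le\infty .
\]
Logarithms are to base $2$, $h_b$ is the binary entropy function, $h$ is differential entropy, and $\psi(x)=\frac12\log(1+x)$.

\section{Unbounded Gain from One More Round}\label{sec:gain}

\textbf{Theorem 1.} \emph{For all integers $k,N\ge1$ and every sufficiently large prime $q$, there is a two-user discrete memoryless half-duplex MAC-GF such that every $(R_1,R_2)\in{\cal C}_k$ satisfies $R_1\le3\log q$, while}
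\[
C_{k+1}\ge\frac{N\log q}{2k+2}.
\]
\emph{In particular, for each $k$ the ratio $C_{k+1}/C_k$ is unbounded over two-user channels.}

We give the channel and the coding scheme here. The converse is in Appendix A.

\subsection{The Channel}

Take the complete $q$-ary tree of depth $k$, whose nodes at depth $t$ are the strings in $\F_q^t$. At each use of mode 1, the channel draws a \emph{query} $S_v\in\F_q^N$ for every internal node $v$ and a \emph{key} $T_v\in\F_q^N$ for every leaf $v$. All these labels are independent and uniform. A vector $A\in\F_q^N$ determines a path from the root $v_0$ by
\[
v_t=\bigl(v_{t-1},\langle S_{v_{t-1}},A\rangle\bigr),\qquad t=1,\dots,k .
\]
The inputs are $X_1=(A,P)\in\F_q^N\times\F_q$ and $X_2\in\F_q^N$. The outputs are
\begin{align*}
\text{mode 1:}&\quad Y_1=A+T_{v_k},\quad Y_{12}=(P,S,T),\\
\text{mode 2:}&\quad Y_2=Y_{21}=X_2,\\
\text{mode 3:}&\quad Y_3=X_2 .
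\end{align*}
Thus user 2 sees all the keys, but does not know which of them masks $A$.

\subsection{Coding Scheme}

User 1 sends its message as $A$. User 2 replies with the root query of that channel use, and user 1 returns $\langle S_{v_0},A\rangle$ through $P$. User 2 now knows $v_1$ and sends $S_{v_1}$. After $k$ such exchanges it knows $v_k$. It sends $T_{v_k}$, and the destination recovers $A$.

This takes $k+1$ uses of each of modes 1 and 2. Running many copies in parallel gives a $(k+1)$-round code of rate $N\log q/(2k+2)$ with no errors.

\subsubsection*{Remark 1} Doubling the last slot lets user 2 send a message of its own. Both users then have rate $N\log q/(2k+3)$, so the gain in the symmetric rate is also unbounded.

\subsubsection*{Remark 2} The tree is modeled on pointer chasing \cite{NW} and alternating extraction \cite{DP}. The converse must handle an arbitrary codebook for $A$. It does so by revealing every input that becomes predictable, in the spirit of the density-restoring arguments of \cite{GPW,MYZ}. We show that the revealed inputs carry little information, and that user 2 cannot locate the keys of the others.

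\section{A Fixed Channel on Which No Number of Rounds Suffices}\label{sec:fixed}

The channel of Theorem 1 depends on $k$. The next result rules out a round limit that is allowed to depend on the channel.

\textbf{Theorem 2.} \emph{There is a two-user discrete memoryless half-duplex MAC-GF with input alphabets $\{0,1\}^5$ and $\{0,1\}^6$ such that}
\[
{\cal C}_\infty=\{(R_1,R_2)\ge0:\ 3R_1+2R_2\le8\}
\]
\emph{and, for an absolute constant $c>0$ and all $k\ge1$,}
\begin{equation}\label{eq:fixed}
\frac{c}{k\log(k+1)}\le C_\infty-C_k\le\frac{8}{3k}.
\end{equation}

The outer bound on ${\cal C}_\infty$ and the left inequality in (\ref{eq:fixed}) are proved in Appendix B.

\subsection{The Channel}

The input of user 1 is $(A,P)$, where $A$ is a binary $2\times2$ matrix and $P$ is a bit. The input of user 2 is $(M,F)\in\{0,1\}^4\times\{0,1\}^2$. At each use of mode 1, the channel draws independent uniform state bits $B$ and $J$. Let $E$ be row $B$ of $A$, let $D$ be the other row, and let $O$ be entry $J$ of $E$. The outputs are
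\begin{align*}
\text{mode 1:}&\quad Y_1=(B,D),\quad Y_{12}=(P,B,J,O),\\
\text{mode 2:}&\quad Y_2=M,\quad Y_{21}=F,\\
\text{mode 3:}&\quad Y_3=M .
\end{align*}

\subsection{Coding Scheme}

Use $k$ slots of mode 1, each of length $2\ell$ and each followed by a slot of mode 2 of length $\ell$. In its slots $t=1,\dots,k-1$, user 1 fills the matrices $A$ with fresh message bits. The destination receives the rows $D$. The rows $E$ are delivered in three steps.
\begin{itemize}
\item In its slot $t$, user 2 returns the $2\ell$ bits $B$ through $F$.
\item In its slot $t+1$, user 1 sends the parity of each row $E$ through $P$.
\item User 2 recovers these rows from their parities and the bits $O$. It forwards the $4\ell$ bits through $M$ in its slot $t+1$.
\end{itemize}
The rate is $8\ell(k-1)/(3\ell k)=\frac83-\frac8{3k}$. The pair $(0,4)$ is achievable in mode 2 alone. Letting $k\to\infty$ and time sharing gives the whole triangle.

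\subsubsection*{Remark 3} This is a block Markov scheme with the usual termination loss of order $1/k$. By (\ref{eq:fixed}), no code reduces that loss by more than a logarithmic factor.

\section{The $m$-User Gaussian Channel}\label{sec:gauss}

\subsection{Model and Capacity Bounds}

In mode $j\le m$, node $l\ne j$ receives $Y_{jl}=K_{jl}X_j+Z_{jl}$. In mode $m+1$, the destination receives $\sum_jK_{j0}X_j+Z$. The gains are real and arbitrary. In this section, all noises are independent $N(0,1)$. Each user has expected power at most $1$, averaged over the $n$ channel uses. Other power limits can be absorbed in the gains.

An \emph{allocation} consists of durations $\alpha_1,\dots,\alpha_{m+1}\ge0$ with sum $1$ and powers $P_j,Q_j\ge0$ with $\alpha_jP_j+\alpha_{m+1}Q_j\le1$. For ${\cal T}\subseteq[1:m]$, put $R_{\cal T}=\sum_{j\in\cal T}R_j$ and
\[
f_\theta({\cal T})=\sum_{j\in\cal T}\alpha_j\,\psi\Bigl(\frac{\theta P_j}{m}\sum_{l\in[0:m]\setminus\cal T}K_{jl}^2\Bigr)+\alpha_{m+1}\,\psi\Bigl(\theta\sum_{j\in\cal T}K_{j0}^2Q_j\Bigr).
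\]
Let ${\cal R}(\theta)$ consist of the rate tuples that, for some allocation, satisfy $R_{\cal T}\le f_\theta({\cal T})$ for all $\cal T$.

The \emph{one-round loss} $\Delta$ of a channel is the least number such that, for every $\boldsymbol R\in{\cal C}_\infty$, some $\boldsymbol R'\in{\cal C}_1$ satisfies $\boldsymbol R'\le\boldsymbol R$ and $\sum_j(R_j-R'_j)\le\Delta$. In particular, $\Delta\ge C_2-C_1$.

\textbf{Theorem 3.} \emph{For every $m$-user Gaussian half-duplex MAC-GF with independent noises,}
\[
{\cal R}(1)\subseteq{\cal C}_1\subseteq{\cal C}_\infty\subseteq{\cal R}(m)\qquad\text{and}\qquad\Delta\le\tfrac12\log m .
\]

\begin{proof}
We use the layering method of \cite{KV} and then order the slots along the flow.

\emph{Outer bound.} Apply the cut-set argument to $\cal T$. That is, condition on the messages of the users outside $\cal T$ and expand over time the information in the outputs of the nodes outside $\cal T$. A use of mode $j\in[1:m]\setminus\cal T$ contributes nothing. A use of mode $j\in\cal T$ contributes at most $\psi(\E X_j^2\sum_{l\notin\cal T}K_{jl}^2)$. By the Cauchy--Schwarz inequality, a use of mode $m+1$ contributes at most $\psi(m\sum_{j\in\cal T}K_{j0}^2\E X_j^2)$.

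By concavity, $R_{\cal T}\le f_m({\cal T})+o(1)$ for the allocation used by the code. The function $f_m$ is continuous in the durations and the energies $\alpha_jP_j,\alpha_{m+1}Q_j$, and these range over a compact set. Hence ${\cal C}_\infty\subseteq{\cal R}(m)$.

\emph{Inner bound.} Fix an allocation. A Gaussian broadcast channel with power $P_j$ supports all rates of its dual MAC with powers $P_j/m$ \cite{JVG}. So in its slot, user $j$ can send independent messages to its $m$ listeners at any rates $r_{jl}$ with
\begin{equation}\label{eq:bc}
\sum_{l\in\cal J}r_{jl}\le\alpha_j\psi\Bigl(\frac{P_j}{m}\sum_{l\in\cal J}K_{jl}^2\Bigr)\quad\text{for all sets $\cal J$ of listeners}.
\end{equation}
In mode $m+1$, the users can send independent messages to the destination at any rates $r_j$ with
\begin{equation}\label{eq:mac}
\sum_{j\in\cal J}r_j\le\alpha_{m+1}\psi\Bigl(\sum_{j\in\cal J}K_{j0}^2Q_j\Bigr)\quad\text{for all }{\cal J}\subseteq[1:m].
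\end{equation}

Regard $r_{jl}$ and $r_j$ as flows on separate edges, and add a source node with an edge of capacity $R_j$ to each user $j$. The right sides of (\ref{eq:bc}) and (\ref{eq:mac}) are monotone and submodular in $\cal J$. They constrain edges with a common tail and a common head, respectively. For such constraints, the maximum flow equals the minimum cut, where each cut edge is charged to the endpoint that constrains it \cite{LM}. The maximum flow into the destination is therefore
\begin{equation}\label{eq:flow}
\min_{\cal T}\ \bigl[R_{[1:m]\setminus\cal T}+f_1({\cal T})\bigr].
\end{equation}

Cancel all directed cycles in a maximum flow. This only decreases edge flows, so it preserves (\ref{eq:bc}) and (\ref{eq:mac}). Give the users their slots in a topological order of the remaining flow, and put mode $m+1$ last. Each user then decodes all its incoming bits before its slot, and splits these bits and its own among its outgoing edges. This is a one-round code whose rates are the flows on the source edges.

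If $\boldsymbol R\in{\cal R}(1)$, then (\ref{eq:flow}) equals $\sum_jR_j$ for a suitable allocation, so $\boldsymbol R\in{\cal C}_1$. If $\boldsymbol R\in{\cal R}(m)$, then $f_m\le f_1+\frac12\log m$ shows that (\ref{eq:flow}) is at least $\sum_jR_j-\frac12\log m$ for a suitable allocation.
\end{proof}

\subsubsection*{Remark 4} For two users, the total gap is half a bit. For general $m$, the scheme differs from that of \cite{AV} in two ways. Each listener receives its own superposition layer, and the slot order depends on the gains and the rates.

\subsection{Optimality of the Gap}

A gap between two bounds need not be a real loss. The next theorem shows that this one is.

\textbf{Theorem 4.} \emph{There is an absolute constant $c$ such that, for every $m\ge4$, some $m$-user Gaussian half-duplex MAC-GF with independent noises satisfies}
\[
C_2-C_1\ge\tfrac12\log m-\tfrac12\log\log m-c .
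\]
\emph{Hence the supremum of $\Delta$ over all gains, not necessarily reciprocal, is $(\frac12-o(1))\log m$ as $m\to\infty$.}

\subsubsection{The channel}
Put $r=m-2$ and $\lambda=\log m$, and let $L$ be large. Users $2,\dots,m-1$ act as $r$ relays, and user $m$ collects their transmissions. For each relay $j$, set
\[
K_{1j}=2^L,\qquad K_{jm}=K_{m0}=2^{\lambda L},\qquad K_{j1}=2^{L^2}.
\]
All other gains are zero. Appendix C shows that for $L\ge\frac12\log m$,
\begin{equation}\label{eq:C1}
C_1\le\frac{\lambda L}{\lambda+2}+\tfrac12\log(\lambda+2)+3 .
\end{equation}

We now construct a two-round code, using three standard facts \cite{CT}. A real additive channel with input power $P$ and i.i.d.\ noise of variance $\sigma^2$ has capacity at least $\psi(P/\sigma^2)$. An additive channel on $\Z_q$ with i.i.d.\ noise $e$ has capacity $\log q-H(e)$. An integer random variable of variance $\sigma^2$ has entropy at most $\frac12\log(2\pi\mathrm e(\sigma^2+\frac1{12}))$.

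\subsubsection{Encoding}
The first slot has length $\ell$, and all operations are componentwise. User 1 splits its message into independent parts:
\begin{itemize}
\item a part of rate $L-2$, encoded into a real codeword $U$ of power $2^{2L}/4$;
\item uniform vectors $w_j\in\Z_{r^2}^\ell$ for the relays $j\ge3$;
\item a part for relay 2, encoded into a codeword $x\in\Z_{r^2}^\ell$.
\end{itemize}
Define $\xi,\tau\in\{0,\dots,r-1\}^\ell$ by
\[
x-\sum_{j\ge3}w_j=r\xi+\tau\pmod{r^2}.
\]
The entries of $\xi$ and $\tau$ are i.i.d.\ uniform and independent of $(U,x)$. User 1 sends $X_1=2^{-L}(U+\xi/r)$.

Each relay decodes $U$ in i.i.d.\ noise of variance at most $2$, and computes
\[
y_j=\rnd\bigl(r(Y_{1j}-U)\bigr)=\xi+\rnd(rZ_{1j}).
\]
The relays $j\ge3$ return $y_j\bmod r^2$ to user 1. In its second slot, user 1 sends all the vectors $u_j=w_j+y_j\bmod r^2$ as a common message to the relays.

\subsubsection{Decoding}
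Relay $j\ge3$ recovers $w_j=u_j-y_j$. Relay 2 computes
\[
y_2+\sum_{j\ge3}u_j=x-\tau+\sum_{j=2}^{m-1}\rnd(rZ_{1j})\pmod{r^2}.
\]
The integer noise here is i.i.d., independent of $x$, and has variance $O(r^3)$. So $x$ can have rate $2\log r-\frac32\log r-O(1)$. The relays forward their parts to user $m$, with relay 2 also forwarding the part in $U$. User $m$ forwards everything to the destination.

\subsubsection{Rate}
Let $\mu=2(r-1)\log r$. Per use of the first slot, the code delivers $\kappa=L+\mu+g$ bits, where $g=\frac12\log r-c_0$ for an absolute constant $c_0\ge0$. At unit power, a link of gain $K$ carries $\log K$ bits per use. Relative to the first slot, the feedback therefore takes time $\mu/L^2$, the second slot of user 1 takes $\mu/L$, and forwarding takes $2\kappa/(\lambda L)$. Hence, as $L\to\infty$,
\[
C_2\ge\frac{L\kappa}{(1+2/\lambda)\kappa-g+\mu/L}=\frac{\lambda L}{\lambda+2}+\frac{\lambda^2g}{(\lambda+2)^2}+o(1).
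\]
Since $g\le\lambda/2$, the second term is at least $g-2$. Subtracting (\ref{eq:C1}) proves Theorem 4.

\subsubsection*{Remark 5} Each $u_j$ serves two purposes. It gives relay $j$ a message, and it lets relay 2 use the observation of relay $j$. The use of feedback to form one transmission that helps several receivers goes back to Dueck \cite{Due}.

\section{Gaussian Channels with Correlated Noise}\label{sec:corr}

Correlated noise is the setting of the capacity result in \cite{AV}. For broadcast channels, Gastpar et al.\ show in \cite{GLSW} that it can make the feedback gain unbounded. We place a broadcast channel of their type inside a MAC-GF and determine the pre-log for each number of rounds.

There are four users and a parameter $s\ge2$. The nonzero gains are
\[
K_{12}=K_{13}=K_{21}=s^2,\qquad K_{24}=K_{34}=K_{40}=s .
\]
In mode 1, $Z_{12}=sN_1+N_2$ and $Z_{13}=-sN_1+N_3$. The variables $N_1,N_2,N_3$ and all other noises are independent $N(0,1)$.

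\textbf{Theorem 5.} \emph{For this channel,}
\[
C_k=\frac{2k-1}{5k-2}\log s+O(1),\qquad C_\infty=\frac25\log s+O(1),
\]
\emph{where the error terms are bounded by an absolute constant. In particular, $C_\infty-C_k\to\infty$ as $s\to\infty$ for every fixed $k$.}

\begin{proof}
The converse is in Appendix D. For achievability, we may assume $s\ge16$. Choose an odd $q\in[s/8,s/4]$. Users 1 and 2 alternate, with $k$ slots of length $\ell$ each. The message consists of uniform vectors $w_0,\dots,w_{k-1}\in\Z_q^\ell$ and of parts encoded into codewords $x_1,\dots,x_{k-1}\in\Z_q^\ell$. For $t<k$, define $\xi_t\in\{0,\dots,q-1\}^\ell$ by $2\xi_t=x_t-w_t\pmod q$. Put $\xi_k=0$.

In its slot $t$, user 1 sends $s^{-2}(U_t+\xi_t)$, where $U_t$ is a codeword of power $s^4/4$ that carries a vector $u_t\in\Z_q^\ell$. Users $j=2,3$ decode $u_t$ and compute
\[
y_{j,t}=\rnd(Y_{1j}-U_t)=\xi_t+\rnd(Z_{1j}).
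\]
User 2 returns $y_{2,t}\bmod q$, and user 1 sets $u_1=w_0$ and $u_{t+1}=w_t+y_{2,t}\bmod q$. The decoding of $u_t$ is reliable. Indeed, for $t<k$ the vector $\xi_t$ is i.i.d.\ and independent of $u_t$, and the total noise variance is at most $2s^2$.

From $u_{t+1}$, user 2 recovers $w_t$, while user 3 computes
\[
u_{t+1}+y_{3,t}=x_t+e_t\pmod q,\qquad e_t=\rnd(Z_{12})+\rnd(Z_{13}).
\]
The noise $e_t$ is i.i.d.\ with $|e_t|\le|N_2+N_3|+1$, so $x_t$ can have rate $\log q-O(1)$.

In its slot $t$, user 2 forwards $w_{t-1}$ to user 4 with power $\frac12$, and superimposes the feedback to user 1 with power $1/(2s^2)$. Both layers support rate $\log q$. At the end, user 3 forwards its parts in $(k-1)\ell$ uses, and user 4 forwards everything in $(2k-1)\ell$ uses. The code delivers $(2k-1)\ell(\log s-O(1))$ bits in $(5k-2)\ell$ uses.
\end{proof}

\section{Conclusion}\label{sec:conc}

The half-duplex constraint does not remove the need for coding across frames. For two-user discrete channels, any one additional round can raise a user's rate by an arbitrary factor, and a fixed channel can require unboundedly many rounds. For Gaussian channels with independent noises, a single frame is nearly optimal, and its worst-case total loss is $(\frac12-o(1))\log m$ bits. With correlated noises, that guarantee fails for every fixed number of rounds.

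These separations concern individual rates on channels built for the purpose. We do not know the worst-case loss of $k\ge2$ rounds with independent Gaussian noises, or whether Theorem 4 holds for reciprocal gains.

\appendices

\section{Converse for Theorem 1}

Take a sequence of $k$-round codes with vanishing error probability. Fix a value of $W_2$ for which the error probability is at most its average. Write $W=W_1$ and $L=N\log q$. By adding empty slots at the end, assume that mode 1 has exactly $k$ slots. Let ${\cal I}_t$ be the set of channel uses in the first $t$ of them. Let $\Theta=(S,T)$ collect the labels $(S_i,T_i)$ of all $i\in{\cal I}_k$. It is independent of $W$.

\subsection{The Transcript}

The \emph{transcript} lists, in time order, the symbols $P_i$ sent in mode 1 and all inputs of user 2. For the analysis only, a genie adds bits to it after slot $t$ of user 1. While there are $i\in{\cal I}_t$ and $a\in\F_q^N$ with
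\[
1/q<\Pr(A_i=a\mid\text{transcript so far})<1,
\]
the genie takes the first such pair and appends the bit $\mathbf 1\{A_i=a\}$. No pair is used twice, so the procedure stops.

Let $\Pi_t^-$ be the transcript just before slot $t$, let $\Pi_t$ be the transcript when the genie stops after that slot, and let $\Pi$ be the whole transcript. Call $i\in{\cal I}_t$ \emph{open at time $t$} if $\Pi_t$ does not determine $A_i$. In that case,
\begin{equation}\label{eq:open}
\max_a\Pr(A_i=a\mid\Pi_t)\le1/q .
\end{equation}

Each $P_i$ and each genie bit is a function of $W$ and the preceding transcript. Each input of user 2 is a function of $\Theta$ and the preceding transcript. So the values of $(W,\Theta)$ consistent with any prefix form a product set, and $W$ and $\Theta$ are independent given that prefix. Symbols of the first kind leave the conditional law of $\Theta$ unchanged. Symbols of the second kind leave that of $W$ unchanged.

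A genie bit that equals $1$ with probability $p>1/q$ has entropy $h_b(p)\le p\log(\mathrm e/p)\le p\log(\mathrm eq)$. For each $i$, at most one genie bit equals $1$. The conditional entropies of all genie bits therefore sum to at most $n\log(\mathrm eq)$. By the chain rule,
\begin{equation}\label{eq:info}
I(W;\Pi)\le n\log(\mathrm eq^2),\qquad I(\Theta;\Pi)\le nL .
\end{equation}

\subsection{The Paths of Open Uses Are Unpredictable}

For $i\in{\cal I}_t$, let $v_{i,t}$ be the node at depth $t$ on the path of $A_i$. Define
\[
p_{i,t}(v)=\mathbf 1\{i\text{ open at time }t\}\Pr(v_{i,t}=v\mid\Pi_t,S_i),\qquad c_{i,t}=\E\sum_vp_{i,t}(v)^2 .
\]
The function $p_{i,t}$ depends on $S_i$ only through the queries $S_i^{<t}$ at depths less than $t$. Put $c_t=\frac1n\sum_{i\in{\cal I}_t}c_{i,t}$ and $c_0=0$. We claim that
\begin{equation}\label{eq:rec}
c_t\le2/q+\sqrt{Lc_{t-1}},\qquad t=1,\dots,k .
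\end{equation}

For a node $u$ at depth $t-1$, let $\delta_i(u)$ be the total variation distance between the uniform law and the law of $S_{i,u}$ given $(\Pi_t,S_i^{<t-1})$. Given $\Pi_t$, draw a copy $A_i'$ of $A_i$, independently of $(W,\Theta)$. Then $c_{i,t}$ is the probability that $i$ is open and the paths of $A_i$ and $A'_i$ agree to depth $t$.

Agreement requires $\langle S_{i,u},A_i-A_i'\rangle=0$ at $u=v_{i,t-1}$. Given $(\Pi_t,S_i^{<t-1},A_i,A_i')$ with $A_i\ne A'_i$, this has probability at most $1/q+\delta_i(u)$. Together with (\ref{eq:open}), we get
\begin{equation}\label{eq:coll}
c_{i,t}\le2/q+\E\bigl[\mathbf 1\{i\text{ open at time }t\}\,\delta_i(v_{i,t-1})\bigr].
\end{equation}

The transcript $\Pi_t$ is a function of $W$ and the labels of ${\cal I}_{t-1}$. So $\delta_i=0$ if $i$ lies in slot $t$.

Now let $i\in{\cal I}_{t-1}$. Passing from $\Pi_t^-$ to $\Pi_t$ does not change the law of $\Theta$, so $\delta_i$ is a function of $(\Pi_t^-,S_i^{<t-1})$. Given this pair, $W$ has the same law as given $\Pi_{t-1}$. Also, a use that is open at time $t$ was open at time $t-1$. The expectation in (\ref{eq:coll}) is therefore at most
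\[
\E\sum_up_{i,t-1}(u)\delta_i(u)\le\Bigl(c_{i,t-1}\,\E\sum_u\delta_i(u)^2\Bigr)^{1/2}.
\]
By Pinsker's inequality and the independence of the queries,
\[
\E\sum_u\delta_i(u)^2\le\sum_uI(S_{i,u};\Pi_t\mid S_i^{<t-1})\le I(S_i;\Pi).
\]
Finally, $\sum_iI(S_i;\Pi)\le nL$ by independence and (\ref{eq:info}). The Cauchy--Schwarz inequality over $i$ gives (\ref{eq:rec}).

For fixed $N$ and $k$, induction in (\ref{eq:rec}) bounds each $c_t$ by a negative power of $q$ once $q$ is large. Hence $c_k\le\gamma^2$, where $\gamma>0$ does not depend on the code and $\gamma\to0$ as $q\to\infty$.

\subsection{The Rate Bound}

From now on, open means open at time $k$. Let $G$ consist of $\Pi$, $S$, and the keys $T_{i,v_{i,k}}$ of the uses that are not open. Then $G$ contains $\Pi$ and is a function of $(\Pi,\Theta)$. So given $G$, the message is independent of $T$ and has the same law as given $\Pi_k$. Moreover,
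\begin{equation}\label{eq:G}
I(W;G)=I(W;\Pi),\qquad I(T;G)\le I(\Theta;\Pi)+nL\le2nL .
\end{equation}
The output at the destination is a function of $G$ and $Y_{\rm o}=(A_i+T_{i,v_{i,k}})_{i\text{ open}}$.

Define a set of key positions, determined by $(W,G)$, as
\[
\Lambda=\{(i,v_{i,k}):\ i\text{ open},\ p_{i,k}(v_{i,k})\le\gamma\}.
\]
By Markov's inequality, the expected number of open uses missing from $\Lambda$ is at most $nc_k/\gamma\le\gamma n$. Thus
\[
H(Y_{\rm o}|G)\le L\,\E|\Lambda|+\gamma nL .
\]

The next step follows the proof of Shearer's lemma. List all keys in a fixed order as $T_{(1)},T_{(2)},\dots$, and put
\[
d_j(g)=L-H(T_{(j)}\mid T_{(1)},\dots,T_{(j-1)},G=g)\ge0 .
\]
Then $\E\sum_jd_j(G)=I(T;G)$. Given $G$, each position belongs to $\Lambda$ with probability at most $\gamma$, and $W$ is independent of $T$. Since $(W,G)$ determines every $A_i$,
\[
H(Y_{\rm o}|W,G)\ge H(T_\Lambda|W,G)\ge\E\sum_{j\in\Lambda}(L-d_j(G))\ge L\,\E|\Lambda|-\gamma I(T;G).
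\]
With (\ref{eq:G}), this gives $I(W;Y_{\rm o}|G)\le3\gamma nL$. Fano's inequality and (\ref{eq:info}) now yield
\[
R_1\le\log(\mathrm eq^2)+3\gamma N\log q ,
\]
which is at most $3\log q$ for large $q$. \hfill$\square$

\section{Converse for Theorem 2}

Let $\nu$ be the number of uses of mode 1. The letters $A,P,B,J,E,D,O$ now denote whole sequences over these uses, and $M$ denotes everything the destination receives in modes 2 and 3. Note that $M$ is a function of $(W_2,P,O,B,J)$. By Fano's inequality,
\begin{align*}
nR_1-o(n)&\le H(P,O,D|B,J,W_2)\le4\nu,\\
n(R_1+R_2)-o(n)&\le H(D,M|B)\le4n-2\nu .
\end{align*}
The first line plus twice the second gives $3R_1+2R_2\le8$.

Now suppose that $(\frac83-\delta,0)$ is achievable with $k$ rounds, where $0<\delta\le\frac1{200}$. Write $W=W_1$ and $\epsilon_n=H(W|B,D,M)=o(n)$. The number $\rho=I(W;D,M|B)=H(W)-\epsilon_n$ is a lower bound on both entropies above. So $4\nu-\rho$ and $4n-2\nu-\rho$ are nonnegative, and each is at most $8n-3\rho\le3\delta n+3\epsilon_n$. With $\sigma=3\delta n+4\epsilon_n$, we get
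\begin{align}
H(P,O,D|B,J)&\ge4\nu-\sigma+\epsilon_n,\label{eq:b1}\\
H(D,M|W,B)&\le\sigma.\label{eq:b2}
\end{align}
Since $\nu\ge\rho/4$, we have $\sigma\le5\delta\nu$ for large $n$.

\subsection{User 2 Must Nearly Recover $E$}

The matrices $A_1,\dots,A_i$ are functions of $(W,B^{i-1},J^{i-1})$, and $B_i$ selects a uniformly random row. Therefore
\[
H(D_i|W,B,A^{i-1})\ge\tfrac12H(A_i|W,B,A^{i-1}).
\]
Summing over $i$ gives $H(A|W,B)\le2H(D|W,B)$. By (\ref{eq:b2}), $H(A,M|W,B)\le3\sigma$. Since $J$ is independent of $(W,B)$,
\begin{equation}\label{eq:b3}
H(J|B,E,M)\ge\nu-3\sigma .
\end{equation}
Next, $O$ is a function of $(W,B,J)$, so $H(O|B,J,M,D)\le\epsilon_n$. By (\ref{eq:b1}),
\begin{equation}\label{eq:b4}
H(O|B,J,M)\le I(P,O;D|B,J)+\epsilon_n\le\sigma .
\end{equation}
Put $U_i=(B,M,J^{i-1},O^{i-1})$. The chain rule with (\ref{eq:b3}) and (\ref{eq:b4}) gives
\begin{align*}
\sum_i\bigl(1-H(J_i|U_i,E_i)\bigr)&\le3\sigma,\\
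\sum_iH(O_i|U_i,J_i)=H(J,O|B,M)-\sum_iH(J_i|U_i)&\le4\sigma .
\end{align*}

Let $\hat O_i(U_i,j)$ be the most likely value of $O_i$ given $U_i$ and $J_i=j$, chosen arbitrarily if that condition has probability zero. Let $e_i=\Pr(\hat O_i(U_i,J_i)\ne O_i)$. Since $h_b(x)\ge2x$ on $[0,\frac12]$, we have $\sum_ie_i\le2\sigma$.

Estimate $E_i$ by $\hat E_i=(\hat O_i(U_i,0),\hat O_i(U_i,1))$. Fix a value of $(U_i,E_i)$ for which $\hat E_i$ is wrong, say in entry $j$. Let $x$ be the conditional probability that $J_i=j$. Then $\hat O_i$ errs with conditional probability at least $x$, and $J_i$ has conditional entropy $h_b(x)$. As $x+1-h_b(x)\ge\log\frac43>\frac25$ for all $x$,
\[
\tfrac25\Pr(\hat E_i\ne E_i)\le e_i+1-H(J_i|U_i,E_i).
\]
Hence $\sum_i\Pr(\hat E_i\ne E_i)\le13\sigma\le65\delta\nu$.

Each $\hat E_i$ is a function of $(P,O,B,J)$. The function $\phi(x)=h_b(x)+x\log3$ is concave, and it increases on $[0,\frac34]$. So Fano's inequality gives
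\begin{equation}\label{eq:eta}
\eta:=H(E|P,O,B,J)\le\nu\phi(65\delta).
\end{equation}

\subsection{Every Slot of User 1 Must Be Short}

Let $\nu_u$ be the length of slot $u$ of user 1, and let a superscript $(u)$ denote the part of a sequence in that slot. Fix $t$, and put
\[
\mu=\sum_{u\ge t}\nu_u,\qquad G=(B,J,P^{(\le t)},O^{(<t)}).
\]
Only $2\mu-\nu_t$ bits of $(P,O)$ are missing from $G$. Thus
\begin{equation}\label{eq:up}
H(E^{(\ge t)}|G)\le2\mu-\nu_t+\eta .
\end{equation}

User 1 receives nothing during its own slot. So for $u\ge t$, the variables $A^{(u)}$, $P^{(\le t)}$, $O^{(<t)}$ and $E^{(t)},\dots,E^{(u-1)}$ are functions of $W$ and the states before slot $u$. Complementing $B^{(u)}$ preserves the law of the states, leaves these variables unchanged, and exchanges $E^{(u)}$ with $D^{(u)}$. Hence
\[
H(E^{(u)}|G,E^{(t)},\dots,E^{(u-1)})=H(D^{(u)}|G,E^{(t)},\dots,E^{(u-1)})\ge H(D^{(u)}|P,O,B,J,E).
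\]
Summing over $u\ge t$ and using (\ref{eq:b1}), we obtain
\[
H(E^{(\ge t)}|G)\ge H(D^{(\ge t)}|P,O,B,J)-\eta\ge2\mu-\sigma-\eta .
\]
Comparison with (\ref{eq:up}) gives $\nu_t\le\sigma+2\eta$.

The longest slot has length at least $\nu/k$, so (\ref{eq:eta}) yields
\[
1/k\le5\delta+2\phi(65\delta)=O\bigl(\delta\log(1/\delta)\bigr).
\]
This forces $\delta\ge c/(k\log(k+1))$ for an absolute constant $c>0$. Taking $c\le\frac1{200}$ also covers larger $\delta$. \hfill$\square$

\section{Converse for Theorem 4}

In this appendix and the next, we bound information over a Gaussian link by using the concavity of $\psi$ and the inequality
\begin{equation}\label{eq:energy}
\alpha\psi(x/\alpha)\le\tfrac\alpha2\log x+1,\qquad x\ge1,\quad0<\alpha\le1 .
\end{equation}
We also need the following lemma. It adapts an inequality of Liu and \"Ozg\"ur \cite[eq.~(59)]{LO} to a noisy relay output, and the proof follows their method.

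\textbf{Lemma 1.} \emph{Let $Z,Z',Z''$ be standard Gaussian vectors, independent of each other and of $X$. Let $0<t<1$, $Y=X+Z$, $Y'=X+\sqrt t\,Z'$ and $V=\varphi(Y)+Z''$, where $\E\|\varphi(Y)\|^2<\infty$. Then}
\[
I(X;V|Y')\le\frac{t}{1-t}\,I(Y;V|X).
\]

\begin{proof}
Borell's reverse hypercontractive inequality \cite{Bor} states that, for bounded positive $f$ and independent standard Gaussian vectors $G,G'$,
\[
\E_G\log\E_{G'}f\bigl(\sqrt t\,G+\sqrt{1-t}\,G'\bigr)\ge\frac1{1-t}\log\E f(G)^{1-t}.
\]
Let $F_v(y)>0$ be the density of $V$ given $Y=y$, and let $p(v|x)$ be its density given $X=x$. Define the conditional density $Q(v|y')=\E F_v(y'+\sqrt{1-t}\,G')$.

Given $X=x$ and $V=v$, the law of $Y$ has density $F_v(y)/p(v|x)$ with respect to the law of $x+Z$. Borell's inequality and then Jensen's inequality give
\begin{align*}
(1-t)\,\E\log Q(v|x+\sqrt t\,Z')&\ge\log\E F_v(x+Z)^{1-t}\\
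&\ge\log p(v|x)-t\,\E[\log F_v(Y)\mid X=x,V=v].
\end{align*}
Average over $(X,V)$, which is independent of $Z'$. Then
\[
h(V|Y')\le-\E\log Q(V|Y')\le\frac{h(V|X)-t\,h(V|Y)}{1-t}.
\]
Subtracting $h(V|X,Y')=h(V|X)$ proves the lemma.
\end{proof}

Take one-round codes that achieve $(R,0,\dots,0)$. Condition throughout on all noises except those at the destination and those on the links $1\to j$ and $j\to m$ for relays $j$. All information terms below are averaged over this conditioning.

Before the only slot of mode 1, the relays have received only noise on which we have conditioned. So the vector $X=2^LX_1$ sent in that slot is a function of $W_1$. All inputs of relay $j$ are functions of $Y_{1j}=X+Z_{1j}$. Let $V_j=Y_{jm}$ and $V=(V_2,\dots,V_{m-1})$. The pairs $(Y_{1j},V_j)$ are independent given $X$. Put
\[
a=\frac1n\sum_jI(Y_{1j};V_j|X),\qquad b=\lambda L+\tfrac12\log m .
\]
Let $\alpha$, $\beta$ and $\gamma$ be the fractions of time in mode 1, in the modes of the relays, and in modes $m$ and $m+1$. We omit the $o(1)$ terms from Fano's inequality.

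The destination hears only user $m$. Hence $nR\le I(X;V)$ and, by (\ref{eq:energy}),
\begin{equation}\label{eq:c1}
R\le\gamma b+1 .
\end{equation}
Next, $I(X;V)+na=I((Y_{1j})_j;V)$, and the relays have total power at most $m$. So
\begin{equation}\label{eq:c2}
R+a\le\beta\psi(m2^{2\lambda L}/\beta)\le\beta b+1 .
\end{equation}
Finally, take $Y'$ as in Lemma 1 with $t=1/(\lambda+2)$. By conditional independence,
\[
I(X;V)\le I(X;Y')+\sum_jI(X;V_j|Y').
\]
Lemma 1 and (\ref{eq:energy}) give
\begin{equation}\label{eq:c3}
R\le\alpha L+\tfrac12\log(\lambda+2)+1+\frac a{\lambda+1}.
\end{equation}

Since $L\ge\frac12\log m$ and $\lambda\ge2$, we have $\frac1{\lambda+1}\le\frac Lb\le\frac12$. Multiply (\ref{eq:c1}) and (\ref{eq:c2}) by $L/b$ and add them to (\ref{eq:c3}). The terms in $a$ can then be dropped, leaving
\[
R(1+2L/b)\le L+\tfrac12\log(\lambda+2)+2 .
\]
For $b\ge\lambda L$, the derivative of $Lb/(b+2L)$ in $b$ is at most $2/(\lambda+2)^2$. As $b-\lambda L=\lambda/2$, we have $Lb/(b+2L)\le\lambda L/(\lambda+2)+1$. This proves (\ref{eq:C1}). \hfill$\square$

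\section{Converse for Theorem 5}

Take codes that achieve $(R,0,0,0)$, and write $W=W_1$. Condition on the noises of all links with zero gain. Then the inputs of user $j\in\{2,3\}$ are functions of $Y_{1j}$. Let $X_j$ denote its inputs in mode $j$, and let $V_j=Y_{j4}$. No user hears user 4, so the noises in $V_2,V_3$ are independent of all signals of users 1, 2 and 3.

Let $n_1$, $n_2$ and $n_4$ count the channel uses in mode 1, in modes 2 and 3, and in modes 4 and 5. Write $\lesssim$ for an inequality that holds up to an absolute constant times $n$, for large $n$. Fano's inequality and (\ref{eq:energy}) give
\begin{equation}\label{eq:d1}
nR\lesssim n_4\log s,\qquad nR\lesssim I(W;V_2,V_3)\le I(X_2,X_3;V_2,V_3)\lesssim n_2\log s .
\end{equation}

Choose a longest slot of mode 1. Let $n_*$ be its length, and let $n_<$ and $n_>$ count the uses of mode 1 before and after it. Mark the signals in this slot by a star. Put $U=sX_1^*+N'$, where $N'$ is a new standard Gaussian vector. Let $G$ consist of $U$ and all outputs $(Y_{12},Y_{13})$ before the slot. By the chain rule,
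\begin{equation}\label{eq:d2}
I(W;V_2,V_3)\le I(W;G)+I(W;V_2|G)+I(W;V_3|G)+I(V_2;V_3|W,G).
\end{equation}
We bound these terms in turn.

The channel from $X_1$ to $(Y_{12},Y_{13})$ has signal-to-noise ratio $2s^4$ at unit power, and the channel to $U$ has ratio $s^2$. Expanding over time gives
\[
I(W;G)\lesssim(2n_<+n_*)\log s .
\]

For $j=2,3$, we have $I(W;V_j|G)\le I(W;Y_{1j}|G)$. The outputs before the chosen slot are part of $G$. User 1 receives nothing during the slot, so $Z_{1j}^*$ is independent of $(W,G,X_1^*)$. Therefore
\[
I(W;Y_{1j}^*|G)\le h(Y_{1j}^*-sU)-h(Z_{1j}^*)=\frac{n_*}2\log\frac{2s^2+1}{s^2+1}\le\frac n2 .
\]
Each later use contributes at most $\psi(s^2\E X_1^2)$. Hence $I(W;V_j|G)\lesssim n_>\log s$.

For the last term, (\ref{eq:d1}) gives
\[
I(V_2;V_3|W,G)\le h(V_3|W)-h(Z_{34})\le I(X_2,X_3;V_2,V_3|W)\lesssim n_2\log s-nR .
\]

Substituting in (\ref{eq:d2}), we obtain
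\[
2nR\lesssim(2n_1-n_*+n_2)\log s\le(\kappa n_1+n_2)\log s ,
\]
where $\kappa=2-1/k$ for $k$-round codes and $\kappa=2$ for unrestricted codes. Add $\kappa-1$ times the bound $nR\lesssim n_2\log s$ and $\kappa$ times the bound $nR\lesssim n_4\log s$. The result is
\[
(2\kappa+1)R\le\kappa\log s+O(1).
\]
The ratio $\kappa/(2\kappa+1)$ equals $\frac{2k-1}{5k-2}$ and $\frac25$ in the two cases. \hfill$\square$

\end{document}
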